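# TUP: Targeted-Uncertainty Planning and a Smoothed Information Gain for Arbitrary Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for model-based reinforcement learning with kernels are usually expressed through the maximum information gain $\Gamma_N$. For the preference-based planner UBP2, Nabail et al. give a bound of order $\sqrt N\,\Gamma^{3/2}$ plus an accumulated value error, assuming a calibrated reward model. We give a planner with regret $\tilde O(\sqrt{N\Gamma_N^\circ})$ that learns its reward from Bradley–Terry labels. The *smoothed information gain* $\Gamma_N^\circ$ is defined for every bounded kernel. It is always $O(1+\Gamma_N)$ and can be polynomially smaller, so the bound also improves on $\sqrt{N\Gamma_N}$. We prove a lower bound that matches up to logarithms, jointly in episodes and labels, for a class of stationary kernels that includes anisotropic and tensor-product kernels. The main tool is a potential lemma for a filtered ridge estimator. It pays only for the dimension of a chosen subspace, and amplifies the remaining error only logarithmically.

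## 1 Introduction

An agent that learns from preferences must estimate both its dynamics and its reward while limiting the cost of exploration. UBP2 [1] does so by adding uncertainty bonuses to a model-based planning objective. Its analysis assumes Gaussian process noise, with dynamics and reward in reproducing kernel Hilbert spaces (RKHSs). Theorem 5.8 of [1] bounds the discounted regret after $N$ episodes by
$$
O\Big(H^3\sqrt N\,\big(\Gamma_{d,N\log N}^{3/2}+\Gamma_{r,N\log N}^{3/2}\big)+e_{q,N}\Big). \tag{1}
$$
Here $H$ is the planning horizon, $\Gamma_d$ and $\Gamma_r$ are the information gains of the two kernels, and $e_{q,N}$ sums the errors of a learned value function. The labels do not enter that analysis.

The exponent $3/2$ is one source of slack in (1). The information gain itself is another, because it charges for accuracy at every state. Under process noise, the agent needs accuracy uniformly over actions but only on average over states.

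We propose Targeted-Uncertainty Planning (TUP), which exploits this for an arbitrary kernel. Like UBP2, it maximizes predicted return plus an uncertainty bonus. Its estimator, bonus and update schedule are different. Our contributions are:

- We define the smoothed information gain $\Gamma^\circ$ and prove the potential lemma that makes it usable (Lemma 5.5).
- With $M\le N$ labels on segments of any fixed length, we prove regret
$$\tilde O\Big(\sqrt{N\Gamma_N^\circ(k_d)}+N\sqrt{\Gamma_M^\circ(k_r)/M}\Big)$$
(Theorem 5.6). Calibration is proved, and no assumption is made on a value estimator.
- We show that $\Gamma^\circ_N=O(1+\Gamma_N)$ always. For $M=N$ the regret is polynomially sublinear for every kernel we allow, however rough it is in the state (Proposition 5.7).
- We prove that the bound is minimax optimal up to logarithms for all stationary kernels with a regular spectrum (Theorem 5.9).

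## 2 Related Work

### 2.1 Preference-based Reinforcement Learning

Kayal et al. [2] obtain $\tilde O(\sqrt{N\Gamma_N})$ regret for kernel bandits with preferences. Pavlovic et al. [3] obtain sublinear regret for Matérn kernel MDPs from one trajectory comparison per episode. We work with the mean-dynamics model and segment comparisons of [1], and treat the label budget as a separate resource. Our conversion of labels to numerical responses is a truncated form of inverse binomial sampling [4].

### 2.2 Regret in Kernel Model-based RL

Bound (1) builds on SOMBRL [5], which also has exponent $3/2$. With a known reward, Kakade et al. [6] obtain $\tilde O(\Gamma\sqrt N)$. Flynn et al. [7] reach $\tilde O(\sqrt{N\Gamma})$ for Bayesian regret. They also note that on the unbounded state space forced by Gaussian noise, $\Gamma_N$ is usually linear in $N$. For kernel bandits, $\sqrt{N\Gamma_N}$ is attainable [8] and is essentially optimal [9].

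The closest result is due to Hu and Simchi-Levi [10]. They determine the minimax regret when transition densities lie in an isotropic Sobolev space on a cube and rewards are observed. They show that bounded state densities lower the regret below the bandit rate. That observation, and the isotropic Matérn exponent recovered in Section 6, are theirs. Their method uses local polynomials and is specific to Sobolev spaces. Our result identifies a quantity that plays this role for every kernel and attains it without local structure.

Several ingredients have precedents. Designs that ignore the current responses come from batched bandits [8]. Covering each policy according to its suboptimality follows [11], and layerwise learning with a stopping state follows [12, 13]. Our determinant potential combines $D_s$-optimal design [14] with the usual information-gain argument [15]. The lower bound uses bump constructions in the style of [16].

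## 3 Preliminaries

Let $\mathcal S=\mathbb R^{d_s}$ and $\mathcal A\subseteq\mathbb R^{d_a}$, and write $x=(s,a)$ and $d_x=d_s+d_a$. An episode starts at $s_0\sim\rho_0$ and follows
$$s_{t+1}=f(x_t)+\sigma\xi_t .$$
The dynamics $f$ and reward $r$ are unknown. For an arbitrary class $\Pi$ of Markov policies, define
$$
\eta_\gamma(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^tr(x_t),\qquad
R_{\gamma,N}=\sum_{n=1}^N\Big(\sup_{\pi\in\Pi}\eta_\gamma(\pi)-\eta_\gamma(\pi_n)\Big).
$$
As in [5], each episode is observed for $O(\log N)$ steps. We take $N\ge3$ and set
$$T=\lceil \log N/(1-\gamma)\rceil,\qquad J=\lceil\log_2N\rceil+1 .$$
The notation $\tilde O$ hides powers of $\log(N/\delta)$ and factors independent of $N$ and $M$.

### 3.1 Preference Feedback

A query consists of two length-$L$ segments of recorded trajectories. Its label is an independent Bernoulli variable whose log-odds equal the difference of the two reward sums. Segments may overlap and queries may be repeated. The agent may make at most $M$ queries, and it knows $N$ and $M$.

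### 3.2 Smoothed Information Gain

Let $B_d$ bound each coordinate of $f$ in absolute value. Under any policy, the law of $s_t$ is a mixture of members of
$$\mathcal M=\{\rho_0\}\cup\{\mathcal N(y,\sigma^2I):\|y\|_\infty\le B_d\}.$$

**Definition 3.1.** For a function $g$, and a finite-dimensional subspace $V$ of the RKHS $\mathcal H_k$, let
$$
\|g\|_\circ^2=\sup_{\rho\in\mathcal M}\int\sup_a g(s,a)^2\,\rho(ds),\qquad
w(V)=\sup\{\|g\|_\circ: g\perp V,\ \|g\|_{\mathcal H_k}\le1\}.
$$
For real $n>0$, the smoothed information gain is
$$\Gamma_n^\circ(k)=\inf_V\big\{1+\dim V+n\,w(V)^2\big\}.$$

The least $w(V)$ at a given dimension is a Gelfand width of the unit ball [17]. For comparison, $\Gamma_n(k)$ is the supremum of $\frac12\log\det(I+\sigma^{-2}\mathbf K)$ over kernel matrices $\mathbf K$ of $n$ points.

## 4 TUP: Targeted-Uncertainty Planning

TUP solves one regression problem for the dynamics and one for the reward, indexed by $\bullet\in\{d,r\}$. Appendix A.1 specifies their features, their subspaces, and the parameters $\lambda,\beta_\bullet,G_\bullet,\bar p$.

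**Uncertainty representation.** Let $\phi(x)$ be features in a Hilbert space with $\|\phi(x)\|\le1$, and write $g(x)=\langle g,\phi(x)\rangle$. Fix a subspace $V$ of dimension $D$. Given $n\le N$ inputs $z_l$, put
$$\Sigma=\sum_l\phi(z_l)\otimes\phi(z_l),\qquad C_j=(\Sigma+2^jI)^{-1}\quad(0\le j<J).$$
Let $E_0$ be the spectral projection of $\Sigma$ for $[0,1]$, and $E_j$ the one for $(2^{j-1},2^j]$. These projections sum to $I$. Let $P_j$ be the orthogonal projection onto $C_j^{1/2}V$. The *targeted uncertainty* and the *filter* are
$$
\varsigma(x)^2=\sum_j\|P_jC_j^{1/2}\phi(x)\|^2,\qquad
F=\sum_jC_j^{1/2}P_jC_j^{-1/2}E_j. \tag{2}
$$
The $j$th term of $\varsigma^2$ is the part of the posterior variance explained by the coordinates in $V$, at regularization $2^j$. Given responses $y_l$, the estimate is the filtered ridge solution
$$\hat g=FC_0\sum_ly_l\,\phi(z_l).$$
The prediction $\mu(s,a)$ is $\hat g(s,[a]_s)$, where $[a]_s$ is the nearest action in a fine net (Appendix A.1). Vector responses are treated coordinatewise. Reward predictions are clipped to $[-1,1]$.

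### 4.1 Optimistic Planning

A world model has layers $t=0,\dots,T-1$. Each layer holds a dynamics ensemble and a reward ensemble. Each member is a pair $(\mu,b)$ consisting of a predictor and a function $b$ with values in $[0,1]$.

At $x_t$, the model draws one member uniformly from each ensemble of layer $t$. It *stops* with probability $\max\{b^d(x_t),b^r(x_t)\}$. Otherwise it pays $c_t\mu^r(x_t)$, where $c_t=(1-\gamma)\gamma^t/2$, and draws the next state from $\mathcal N(\sigma\mu^d(x_t),\sigma^2I)$.

Let $\tau$ be the stopping step, with $\tau=T$ if there is none. Let $\hat v(\pi)$ be the expected total payment. To explore step $t$ with bonus $b$, the planner maximizes
$$
\hat v(\pi)+\lambda\,\hat{\mathbb E}_\pi\big[\mathbf 1\{\tau\ge t\}\,b(x_t)\big] \tag{3}
$$
over $\Pi$, where $\hat{\mathbb E}$ is expectation in the model. This is a $T$-step planning problem in a known MDP. In the real environment, the chosen policy is followed for $T$ steps, and a fixed action $a^\circ$ is used afterwards.

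### 4.2 Preference Selection

To measure a pair of segments, TUP queries it $m=\lceil(1+e^{R_{\max}})\log N\rceil$ times, where $R_{\max}$ bounds the reward. From the labels $o_1,\dots,o_m$ it computes
$$Z=\sum_{i=1}^m\frac1i\Big(\prod_{l\le i}o_l-\prod_{l\le i}(1-o_l)\Big).$$
The *reward response* at $x_t$ is $R_{\max}^{-1}$ times the sum of $Z$ over the following $n_L$ pairs.

- If $L=1$, then $n_L=1$. The pair is $(x_t,x^\circ)$, where $x^\circ$ is the first input of a preliminary episode.
- If $L\ge2$, the pairs are the segments starting at $t+iL$ and $t+iL+1$, for $0\le i<n_L$. Here
$$n_L=\Big\lceil\frac{T+\alpha_{\rm mix}^{-1}\log N}{L}\Big\rceil,\qquad \alpha_{\rm mix}=2\Phi\big(-B_d\sqrt{d_s}/\sigma\big),$$
and $\Phi$ is the standard normal distribution function.

A response costs $\kappa=mn_L$ labels, and episodes of length $T+Ln_L$ suffice. The *dynamics response* at $x_t$ is $s_{t+1}/\sigma$.

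### 4.3 World Model Updates

**Algorithm 1 (TUP).**

1. Play one arbitrary preliminary episode. Initialize every ensemble with the single member $\mu\equiv0$, $b\equiv1$.
2. For phases $p=1,\dots,\bar p$, set $\epsilon_p=2^{-p}$. For $t=0,\dots,T-1$:
   - For each $\bullet\in\{d,r\}$, run a *block* of $G_\bullet4^p$ episodes. In its $i$th episode:
     - Compute $\varsigma_i$ and $\mu_i$ from the first $i-1$ records of this block.
     - Set $b_i=\min\{1,\lambda\beta_\bullet^2\varsigma_i^2/\epsilon_p\}$.
     - Obtain $\pi_i$ from (3) with $b=b_i$, and execute it.
     - Record the step-$t$ input $z_i$ and its response of type $\bullet$.
   - After both blocks, replace the ensembles of layer $t$ by the two lists $(\mu_i,b_i)_i$.
3. In all remaining episodes, play the planner's maximizer of $\hat v$.

## 5 Theoretical Results

The first two assumptions are those of [1], with the kernels taken continuous and normalized. The kernels, the stated bounds, $\sigma$ and $\rho_0$ are known.

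**Assumption 5.1 (Noise and reward).** The $\xi_t$ are independent $\mathcal N(0,I)$ vectors, $\sigma>0$, and $0\le r\le R_{\max}$.

**Assumption 5.2 (RKHS regularity).** The kernels $k_d,k_r$ are continuous and at most $1$ on the diagonal. Each coordinate of $f$ has $\mathcal H_{k_d}$-norm at most $B_d$, and $\|r\|_{\mathcal H_{k_r}}\le B_r$.

**Assumption 5.3 (Action nets).** For each $u\in(0,1]$ there is a set $\mathcal A_u\subseteq\mathcal A$ with $|\mathcal A_u|\le c_Au^{-q}$ such that, for both kernels and all $(s,a)$,
$$\min_{a'\in\mathcal A_u}\|k((s,a),\cdot)-k((s,a'),\cdot)\|_{\mathcal H_k}\le u .$$

This assumption is not made in [1]. It holds for Hölder kernels on bounded action sets. Without it, our bound holds with $\Gamma^\circ$ in place of $\sqrt{\Gamma^\circ}$ (Remark A.2), which still improves the exponent in (1).

**Assumption 5.4 (Planner).** The planner returns a policy within $N^{-1/2}$ of the supremum of its objective over $\Pi$. Its output is a measurable function of the planning problem it is given.

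Theorem 5.8 of [1] assumes an exact planner. Our analysis rests on the following deterministic lemma.

**Lemma 5.5 (Targeted potential).** For any features, subspace and inputs as in Section 4:

(a) For all $g$, $(I-F)g\perp V$ and $\|(I-F)g\|\le3\sqrt J\,\|g\|$.

(b) For all $x$, $\|C_0^{1/2}F^*\phi(x)\|\le\sqrt3\,\varsigma(x)$.

(c) If $\varsigma_i$ is computed from $z_1,\dots,z_{i-1}$, then $\sum_{i\le n}\varsigma_i(z_i)^2\le2J^2D$.

Least squares on $V$ alone is a misspecified linear model, where errors can be amplified by $\sqrt D$ [18]. By (a), the error caused by filtering is instead an element of $V^\perp$ of controlled norm, so $w(V)$ bounds it under every policy. By (b) and (c), the statistical error behaves as in dimension $D$.

**Theorem 5.6 (Infinite-horizon regret from preferences).** Let Assumptions 5.1–5.4 hold, let $\delta\in(0,1)$, and put $N_r=\min\{N,M/\kappa\}$. TUP uses at most $M$ labels. With probability at least $1-\delta$,
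$$
R_{\gamma,N}\le C\,\frac{R_{\max}T^{3/2}J}{1-\gamma}
\left(\beta_d\sqrt{N\Gamma_N^\circ(k_d)}+\beta_rN\sqrt{\frac{\Gamma_{N_r}^\circ(k_r)}{N_r}}\right),
$$
where $C$ is universal and $\beta_d,\beta_r=\tilde O(1)$ are given in (5). In particular, for $1\le M\le N$,
$$
R_{\gamma,N}=\tilde O\left(\sqrt{N\Gamma_N^\circ(k_d)}+N\sqrt{\Gamma_M^\circ(k_r)/M}\right). \tag{4}
$$

The theorem also covers reward observations with independent sub-Gaussian noise, taking $\kappa=1$. In that case, and when $L=1$, the prefactor is polynomial in $d_s$, $q$, $B_d/\sigma$ and $B_r$. Its horizon dependence is then $(1-\gamma)^{-5/2}$.

**Proposition 5.7 (Size of the smoothed gain).** Let $k$ be as in Assumption 5.2, and let $n\ge1$ be an integer.

(a) $\Gamma_n^\circ(k)\le2+19\max\{1,\sigma^2\}\,\Gamma_n(k)$. Here $\Gamma_n$ may be computed on $\mathcal S'\times\mathcal A$, for any $\mathcal S'$ with $\rho(\mathcal S')\ge1-1/n$ for all $\rho\in\mathcal M$.

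(b) Under Assumption 5.3, $\Gamma_n^\circ(k)=O\big(n^{(q+2)/(q+4)}\big)$.

We next describe kernels for which (4) cannot be improved.

**Definition 5.8.** A kernel is *regular* if $k(x,x')=\int_{\mathbb R^{d_x}}e^{i\omega\cdot(x-x')}\Psi(\omega)\,d\omega$, where:

- $\Psi$ is positive, and is a nonincreasing function of each $|\omega_l|$;
- $\Psi(1+2|\omega_1|,\dots,1+2|\omega_{d_x}|)\ge c_\Psi\Psi(\omega)$ for some $c_\Psi>0$;
- $\int\Psi\le1$, and $\int\|\omega\|^\upsilon\Psi(\omega)\,d\omega<\infty$ for some $\upsilon>0$.

For $\mathbf j\in\mathbb N_0^{d_x}$, let $|\mathbf j|$ be the sum of its entries and $|\mathbf j|_a$ the sum of its action entries. Put
$$
\Psi_{\mathbf j}=\Psi(2^{j_1},\dots,2^{j_{d_x}}),\qquad
\Lambda_n(k)=\sup_{\mathbf j}\min\big\{2^{|\mathbf j|},\ n2^{|\mathbf j|_a}\Psi_{\mathbf j}\big\}.
$$

**Theorem 5.9 (Minimax optimality).** Let $k_d,k_r$ be regular, with $d_s,d_a\ge1$, $\mathcal A=[0,1]^{d_a}$ and $\rho_0=\mathcal N(0,\sigma^2I)$. Let $\Pi$ contain all Markov policies. Fix $\gamma\in(0,1)$, $L$, and positive $\sigma,B_d,B_r,R_{\max}$. Allow episodes of length $c\log N$, for a sufficiently large fixed $c$. For $3\le M\le N$, the minimax expected regret is
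$$
\tilde\Theta\left(\sqrt{N\Gamma_N^\circ(k_d)}+N\sqrt{\Gamma_M^\circ(k_r)/M}\right).
$$
The same statement holds with $\Lambda$ in place of $\Gamma^\circ$.

## 6 Explicit Rates

Take $k_d=k_r$ and $M=N$. If $\Lambda_n\asymp n^\theta$, the minimax regret is $\tilde\Theta(N^{(1+\theta)/2})$. In the table, $\alpha_l\in(0,1)$, and $\alpha_s$ and $\alpha_a$ are the sums of the $\alpha_l$ over state and action coordinates. The last column gives a lower bound $\Gamma_n\gtrsim n^{\theta'}$ that holds already on the unit cube. Appendix A.6 verifies the entries.

| Kernel | Spectral density, up to constants | $\theta$ | $\theta'$ |
|---|---|---|---|
| Anisotropic, $\alpha_s+\alpha_a<1$ | $(1+\sum_l\lvert\omega_l\rvert^{1/\alpha_l})^{-1}$ | $\frac{\alpha_s+\alpha_a}{1+\alpha_s}$ | $\alpha_s+\alpha_a$ |
| Tensor product | $\prod_l(1+\omega_l^2)^{-1/(2\alpha_l)}$ | $\max\{\max_{l\le d_s}\frac{\alpha_l}{1+\alpha_l},\ \max_{l>d_s}\alpha_l\}$ | $\max_l\alpha_l$ |
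| Matérn-$\nu$ | $(1+\lVert\omega\rVert^2)^{-\nu-d_x/2}$ | $\frac{d_x}{2\nu+d_x+d_s}$ | $\frac{d_x}{2\nu+d_x}$ |

For the Matérn kernel, [1] obtains the exponent $\frac12+\frac{3d_x}{2(2\nu+d_x)}$, which is below one only when $d_x<\nu$.

## 7 Conclusion

Under Gaussian process noise, the complexity of a kernel can be measured in a norm that averages over states and maximizes over actions. A filtered ridge estimator lets an optimistic planner attain the corresponding regret from preference labels. For regular stationary kernels, this determines the minimax rate in both episodes and labels.

## 8 Limitations

The guarantees concern TUP, not the UBP2 implementation, and we report no experiments. TUP needs a $T$-step planner, which is why no terminal-value error appears. Its subspaces are chosen offline from the kernels. We do not claim optimality for every kernel, for $M>N$, or in the horizon. The feedback analysis needs independent labels for repeated queries.

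For $L\ge2$, the episode length and label cost are exponential in $d_sB_d^2/\sigma^2$. Some exponential cost in $1/\sigma^2$ is unavoidable, as the following example shows. Take $L=2$, $s_0=0\in\mathbb R$ and $\mathcal A=\{\pm1\}$. Choose bounded continuous $f$ and $\psi$, with $|\psi|\le1$, such that $(f,\psi)$ equals

- $(a,a)$ when $s$ is within $1/3$ of $0$;
- $(\pm2,\mp1)$ when $s$ is within $1/3$ of $\pm1$;
- $(\pm1,\pm1)$ when $s$ is within $1/3$ of $\pm2$.

Until some noise term exceeds $1/3$ in magnitude, $\psi(x_t)=(-1)^ta_0$. All labels are then fair coins under both rewards $(1\pm\psi)/2$, although for small $\sigma$ these rewards favor opposite first actions. Such a noise term has probability at most $2e^{-1/(18\sigma^2)}$ per step.

## Appendix A: Proofs

### A.1 Definitions and Parameters

Put $N_d=N$ and $\Gamma_\bullet^\circ=\Gamma^\circ_{N_\bullet}(k_\bullet)$. For each kernel, choose a subspace attaining Definition 3.1 within a factor of two.

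**Dynamics.** Use $\phi(x)=k_d(x,\cdot)$. The target $f/\sigma$ has $m_d=d_s$ coordinates, each of norm at most $\bar B_d=B_d/\sigma$. The noise scale is $S_d=1$.

**Reward.** Use $\phi(x)=(k_r(x,\cdot),1)/\sqrt2$ in $\mathcal H_{k_r}\oplus\mathbb R$, and add the last summand to the subspace. This does not increase $w$. The target is
$$\bar r=(r-r^\circ)/R_{\max}\in[-1,1],$$
where $r^\circ\in[0,R_{\max}]$ is the constant in Lemma A.3. It has $m_r=1$ coordinate, of norm at most $\bar B_r=\sqrt2(1+B_r/R_{\max})$. The noise scale is $S_r=1+n_L(1+\log m)/R_{\max}$. If rewards are observed directly, divide them by $R_{\max}$, take $r^\circ=0$, and let $S_r\ge1$ bound their sub-Gaussian scale.

In both problems,
$$D\le2\Gamma^\circ_\bullet,\qquad w(V)^2\le2\Gamma^\circ_\bullet/N_\bullet .$$

Let $\bar\rho$ be $\rho_0$ plus the measure whose density is the pointwise supremum of the Gaussian densities in $\mathcal M$. It dominates every member of $\mathcal M$ and has mass
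$$K=1+\big(1+2B_d/(\sqrt{2\pi}\sigma)\big)^{d_s}.$$
Let $u=N^{-1/2}$, and let $[a]_s$ be the first minimizer in Assumption 5.3 for the relevant kernel. Set
$$
\begin{aligned}
\ell&=\log\big(25N^2d_sK|\mathcal A_u|/\delta\big), &
\beta_\bullet^2&=120\,m_\bullet J\big(\bar B_\bullet+S_\bullet+S_\bullet\sqrt{2\ell}\big)^2,\\
\lambda&=64T, &
G_\bullet&=\big\lceil8\lambda^2\beta_\bullet^2J^2\Gamma_\bullet^\circ\big\rceil .
\end{aligned}\tag{5}
$$
Let $\bar p$ be the largest $p\ge1$ with $3TG_\bullet4^p\le N_\bullet$ for both problems, or $0$ if there is none.

Blocks of type $\bullet$ use at most $\frac43TG_\bullet4^{\bar p}\le\frac49N_\bullet$ episodes when $\bar p\ge1$, and none otherwise. Hence the episode and label budgets are respected.

### A.2 Analysis of Targeted Uncertainty

**Proof of Lemma 5.5.** (a) For $g'\in V$, the projection $P_j$ fixes $C_j^{1/2}g'$. Therefore
$$\langle g',Fg\rangle=\sum_j\langle C_j^{1/2}g',C_j^{-1/2}E_jg\rangle=\langle g',g\rangle .$$
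Also $\|C_j^{1/2}\|\le2^{-j/2}$ and $\|C_j^{-1/2}E_j\|\le2^{(j+1)/2}$. Thus
$$\|Fg\|\le\sqrt2\sum_j\|E_jg\|\le\sqrt{2J}\,\|g\|,$$
and $1+\sqrt{2J}\le3\sqrt J$.

(b) The $E_j$ commute with $C_0$ and have orthogonal ranges, so
$$
\|C_0^{1/2}F^*\phi(x)\|^2=\sum_j\big\|C_0^{1/2}E_jC_j^{-1/2}\,P_jC_j^{1/2}\phi(x)\big\|^2 .
$$
On the spectral interval of $E_j$ we have $(y+2^j)/(y+1)\le3$. Hence $\|C_0^{1/2}E_jC_j^{-1/2}\|^2\le3$, which gives the claim.

(c) The case $D=0$ is trivial. Otherwise let $O:\mathbb R^D\to V$ be an isometry and put $Q_j=O^*C_jO$. Then $P_j=C_j^{1/2}OQ_j^{-1}O^*C_j^{1/2}$.

Add an input with feature $\phi$, and call the new matrix $Q_j'$. The Sherman–Morrison formula and the matrix determinant lemma give
$$
\frac{\det Q_j'}{\det Q_j}=1-\frac{\|P_jC_j^{1/2}\phi\|^2}{1+\langle\phi,C_j\phi\rangle}
\le\exp\Big(-\tfrac12\|P_jC_j^{1/2}\phi\|^2\Big).
$$
Initially $Q_j=2^{-j}I$, and always $Q_j\succeq(N+2^j)^{-1}I$. By telescoping, level $j$ contributes at most $2D\log(1+N)\le2DJ$. Summing over $j$ proves (c). ∎

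**Lemma A.1 (Calibration).** Fix a problem $\bullet$ with target $g$, and fix at most $N$ inputs. Suppose each coordinate of the responses has the form $y_l=g(z_l)+\iota_l+\varepsilon_l$. Here the $\iota_l$ are deterministic with $|\iota_l|\le S_\bullet/N$, and the $\varepsilon_l$ are independent, centered and $S_\bullet$-sub-Gaussian.

With probability at least $1-24m_\bullet NK|\mathcal A_u|e^{-\ell}$, there is a function $h$ of the state such that, for all $x=(s,a)$,
$$
\|\mu(x)-g(x)\|^2\le\beta_\bullet^2\varsigma(x)^2+h(s)^2,\qquad
\|h\|_\circ^2\le\beta_\bullet^2\Gamma_\bullet^\circ/N_\bullet. \tag{6}
$$

*Proof.* Consider one coordinate and write $B=\bar B_\bullet$, $S=S_\bullet$. Put $\psi=F^*\phi(x)$ and $\alpha_l=\langle\psi,C_0\phi(z_l)\rangle$. Since $C_0\Sigma=I-C_0$,
$$
\hat g(x)-g(x)=-\big((I-F)g\big)(x)-\langle\psi,C_0g\rangle+\sum_l\alpha_l\iota_l+\sum_l\alpha_l\varepsilon_l. \tag{7}
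$$
Lemma 5.5(b) gives $\sum_l\alpha_l^2\le\|C_0^{1/2}\psi\|^2\le3\varsigma(x)^2$. The two middle terms of (7) therefore total at most $\sqrt3(B+S)\varsigma(x)$ in absolute value.

Call the last term $W(x)$. It is sub-Gaussian with scale $v_x=\sqrt3S\varsigma(x)$. By (2), $\varsigma(x)$ is a seminorm of $\phi(x)$ bounded by $\sqrt2\|\phi(x)\|$, so $v_x^2\le6S^2$. Integrating the tail bound gives
$$\mathbb E\big(|W(x)|-v_x\sqrt{2\ell}\big)_+^2\le4v_x^2e^{-\ell}\le24S^2e^{-\ell}.$$
Let $h_0(s)$ be the maximum of this positive part over $a\in\mathcal A_u$. By Fubini's theorem and Markov's inequality,
$$\|h_0\|_\circ^2\le\int h_0^2\,d\bar\rho\le S^2/N$$
except with probability $24NK|\mathcal A_u|e^{-\ell}$.

Let $\beta_0=\sqrt3(B+S+S\sqrt{2\ell})$. Replacing $a$ by $[a]_s$ changes $g$ by at most $Bu$ and $\varsigma$ by at most $\sqrt2u$. Hence $|\mu(x)-g(x)|\le\beta_0\varsigma(x)+h_1(s)$, where
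$$h_1(s)=\sup_a\big|((I-F)g)(s,a)\big|+h_0(s)+(B+\sqrt2\beta_0)u .$$
Lemma 5.5(a) gives
$$\|h_1\|_\circ\le3\sqrt JB\,w(V)+2\beta_0/\sqrt N\le\beta_0\sqrt{20J\Gamma_\bullet^\circ/N_\bullet}.$$
Square the error bound, sum over coordinates, and use $\beta_\bullet^2=40m_\bullet J\beta_0^2$. Clipping a reward prediction can only reduce its error. ∎

**Remark A.2 (Without action nets).** We can write
$$W(x)=\sum_j\langle P_jC_j^{1/2}\phi(x),W_j\rangle,\qquad W_j=P_jC_j^{-1/2}E_jC_0\sum_l\varepsilon_l\phi(z_l).$$
The vector $(W_j)_j$ lies in a space of dimension $JD$. By the operator bound in the proof of Lemma 5.5(b), it is the image of $(\varepsilon_l)_l$ under a linear map of norm at most $\sqrt3$. A union bound over its coordinates gives $|W(x)|\le S\sqrt{6JD\ell}\,\varsigma(x)$ for all $x$, except with probability $2JDe^{-\ell}$.

So, without Assumption 5.3, take $\mu=\hat g$ and $\ell=\log(9N^2Jd_s/\delta)$, and multiply $\beta_\bullet^2$ by $2J\Gamma^\circ_\bullet$. Then (6) holds, and $D\le4N$ keeps the total failure probability below $\delta$. The rest of the proof is unchanged.

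### A.3 Analysis of Preference Responses

Condition throughout on the preliminary episode.

**Lemma A.3.** There is a constant $r^\circ\in[0,R_{\max}]$ such that, for every policy and every $t<T$, the reward response $Y$ at $x_t$ satisfies
$$|Y|\le S_r,\qquad \big|\mathbb E[Y\mid x_t]-\bar r(x_t)\big|\le S_r/N .$$

*Proof.* For $L\ge2$, the common terms of the two segments cancel, so the $i$th pair has log-odds $r(x_{t+iL})-r(x_{t+(i+1)L})$. For $L=1$ the log-odds are $r(x_t)-r(x^\circ)$. In either case the label probability $y$ lies in $[y_0,1-y_0]$, where $y_0=(1+e^{R_{\max}})^{-1}$.

Given the trajectory, $\mathbb EZ$ is the $m$th partial sum of
$$\log\frac y{1-y}=\sum_{i\ge1}\frac{y^i-(1-y)^i}{i}.$$
The remainder is at most $e^{-my_0}/(my_0)\le1/N$ in absolute value. Also $|Z|\le1+\log m$. This proves the lemma for $L=1$, with $r^\circ=r(x^\circ)$.

For $L\ge2$, the log-odds telescope to $r(x_t)-r(x_{t+Ln_L})$. Any two transition laws have means at distance at most $2B_d\sqrt{d_s}$, so their total variation distance is at most $1-\alpha_{\rm mix}$. The chain driven by $a^\circ$ therefore contracts total variation by this factor and has a unique invariant law.

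Let $r^\circ$ be the invariant mean of $r(\cdot,a^\circ)$. Since $t+Ln_L-T\ge\alpha_{\rm mix}^{-1}\log N$, the conditional mean of $r(x_{t+Ln_L})$ is within $R_{\max}/N$ of $r^\circ$. The bias of $Y$ is thus at most $(1+n_L/R_{\max})/N\le S_r/N$. ∎

### A.4 Analysis of Discounted Infinite-Horizon Planning

**The good event.** Fix a block and condition on everything before it. The world model is constant during the block, and $b_i$ depends only on $z_1,\dots,z_{i-1}$. The same is therefore true of $\pi_i$.

Consequently, given all inputs of the block, its episodes are independent. Episode $i$ has the law of $\pi_i$ conditioned on $x_t=z_i$. Assumption 5.1, Lemma A.3 and Hoeffding's lemma now show that Lemma A.1 applies to each $\mu_i$.

Next let $\mathbb E_i$ denote expectation given the history before episode $i$. Since $e^{-b}\le1-b/2$ on $[0,1]$, the variable $\exp\sum_i\big(\frac12\mathbb E_ib_i(z_i)-b_i(z_i)\big)$ has mean at most one. Except with probability $e^{-\ell}$,
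$$\sum_i\mathbb E_ib_i(z_i)\le2\sum_ib_i(z_i)+2\ell. \tag{8}$$

There are at most $N$ predictors and $N$ blocks. By (5), with probability at least $1-\delta$, all predictors satisfy (6) and all blocks satisfy (8). We work on this event.

**Notation.** Define
$$v(\pi)=\mathbb E_\pi\sum_{t<T}c_t\bar r(x_t),\qquad \Delta(\pi)=\sup_\Pi v-v(\pi)\in[0,1].$$
Given a world model, we may draw its ensemble members and stopping coins along a *real* trajectory, without affecting that trajectory. This defines $\tau$ in the real environment as the first step whose coin says stop. Put $\zeta(\pi)=\mathbb P_\pi(\tau<T)$.

For a step $t$ and a function $b$ with values in $[0,1]$, put $U(\pi)=\mathbb E_\pi[\mathbf 1\{\tau\ge t\}b(x_t)]$. Let $\hat U(\pi)$ be the same expectation in the model.

**Lemma A.4 (Simulation).** Let $1\le p\le\bar p$ and $\epsilon=\epsilon_p$. Suppose every layer of a model comes from phase $p$ or $p-1$, counting initialization as phase $0$. Then for all $\pi\in\Pi$,
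$$
|\hat v(\pi)-v(\pi)|\le\zeta(\pi)+\epsilon,\qquad
\lambda U\le2\lambda\hat U+3\epsilon,\qquad
\lambda\hat U\le2\lambda U+3\epsilon .
$$

*Proof.* Let $e(x)$ be the norm of a member's prediction error. By (5), (6) and the choice of $\bar p$, wherever $b(x)<1$ we have
$$e(x)^2\le\frac{2\epsilon}\lambda b(x)+h(s)^2,\qquad \|h\|_\circ^2\le\frac{\epsilon^2}{\lambda T}.$$
On $\{\tau>t\}$, both members drawn at step $t$ have $b(x_t)<1$. For either of them, $\mathbb E_\pi[\mathbf 1\{\tau\ge t\}b(x_t)]\le\mathbb P_\pi(\tau=t)$. The members are drawn independently of $s_t$, whose law is a mixture from $\mathcal M$. So for either type of error,
$$
\sum_{t<T}\mathbb E_\pi\big[\mathbf 1\{\tau>t\}e_t(x_t)^2\big]\le\mathcal E:=\frac{2\epsilon\zeta(\pi)+\epsilon^2}{\lambda}. \tag{9}
$$

Consider the record of inputs, members and coins up to stopping. Its real law $\mathbb P$ and model law $\hat{\mathbb P}$ differ only in the means of the Gaussian transitions. The chain rule and (9) give $\mathrm{KL}(\mathbb P\|\hat{\mathbb P})\le\mathcal E/2$.

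We pass from $\hat v$ to $v$ in three steps, using $\sum_tc_t\le1/2$.

- Changing the law costs at most $\sqrt{\mathcal E}/2$, by Pinsker's inequality.
- Replacing predicted rewards by $\bar r$ before stopping costs at most $\sqrt{\mathcal E}/2$, by (9).
- Restoring the rewards from step $\tau$ onward costs at most $\zeta/2$.

Finally, $\sqrt{\mathcal E}\le\zeta/2+\epsilon/\lambda+\epsilon/\sqrt\lambda\le\zeta/2+\epsilon$. This proves the first claim.

The triangle inequality in $L^2$ gives
$$\big(\sqrt U-\sqrt{\hat U}\big)^2\le\int\big(\sqrt{d\mathbb P}-\sqrt{d\hat{\mathbb P}}\big)^2\le\mathrm{KL}(\mathbb P\|\hat{\mathbb P})\le\mathcal E/2 .$$
Thus $U\le2\hat U+\mathcal E$ and $\hat U\le2U+\mathcal E$. Since $\lambda\mathcal E\le3\epsilon$, the other claims follow. ∎

**Lemma A.5 (Single phase).** After phase $p$, the model satisfies $\zeta(\pi)\le\epsilon_p+\Delta(\pi)/4$ for all $\pi\in\Pi$. In each block of phase $p$, the average of $\Delta(\pi_i)$ is at most $32\epsilon_p$.

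*Proof.* The first claim is trivial for $p=0$, with $\epsilon_0=1$. Assume it for $p-1$ and write $\epsilon=\epsilon_p$. We show by induction on $t$ that, once layer $t$ has been replaced,
$$\mathbb P_\pi(\tau=t)\le\frac{\epsilon+\Delta(\pi)/4}{T}\qquad\text{for all }\pi\in\Pi. \tag{10}$$
This probability does not depend on later layers.

Consider the model used while exploring step $t$. By (10), its new layers stop with total probability at most $\epsilon+\Delta/4$. Coins do not affect the real trajectory. So the probability that some remaining old layer says stop is at most the stopping probability of the entire old model, which is at most $2\epsilon+\Delta/4$. Lemma A.4 yields
$$|\hat v(\pi)-v(\pi)|\le4\epsilon+\Delta(\pi)/2 .$$

Fix either block. Let $n=G_\bullet/\epsilon^2$ be its length, and define $U_i,\hat U_i$ from $b_i$. The planner's tolerance is $N^{-1/2}\le\epsilon$, so for every $\pi\in\Pi$,
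$$
\lambda\hat U_i(\pi)\le\lambda\hat U_i(\pi_i)+\hat v(\pi_i)-\hat v(\pi)+\epsilon
\le\lambda\hat U_i(\pi_i)+\tfrac32\Delta(\pi)-\tfrac12\Delta(\pi_i)+9\epsilon .
$$
Applying Lemma A.4 to $\pi$ and to $\pi_i$ gives
$$\lambda U_i(\pi)+\Delta(\pi_i)\le3\Delta(\pi)+27\epsilon+4\lambda U_i(\pi_i). \tag{11}$$

We have $U_i(\pi_i)\le\mathbb E_ib_i(z_i)$. By (8), Lemma 5.5(c), $D\le2\Gamma^\circ_\bullet$ and $\ell\le\beta_\bullet^2$,
$$
\frac{4\lambda}n\sum_iU_i(\pi_i)\le\frac{4\lambda}{n}\cdot\frac{10\lambda\beta_\bullet^2J^2\Gamma^\circ_\bullet}{\epsilon}\le5\epsilon .
$$
Averaging (11) over the block therefore gives
$$\frac\lambda n\sum_iU_i(\pi)+\frac1n\sum_i\Delta(\pi_i)\le3\Delta(\pi)+32\epsilon. \tag{12}$$

Letting $\Delta(\pi)\to0$ proves the claim about the block average. After the replacement, $\mathbb P_\pi(\tau=t)$ is at most the sum over the two blocks of $n^{-1}\sum_iU_i(\pi)$. By (12), this is at most $(6\Delta(\pi)+64\epsilon)/(64T)$, which proves (10). Summing (10) over $t$ finishes the proof. ∎

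**Proof of Theorem 5.6.** Let $\epsilon=\epsilon_{\bar p}$, and first suppose $\bar p\ge1$. By Lemmas A.4 and A.5, the final model satisfies $|\hat v-v|\le2\epsilon+\Delta/4$. Comparing the final policy $\hat\pi$ with policies whose gap tends to zero gives $\Delta(\hat\pi)\le5\epsilon+\Delta(\hat\pi)/4$. Hence $\Delta(\hat\pi)\le7\epsilon$.

By Lemma A.5, the gaps in all blocks sum to at most
$$32T(G_d+G_r)\sum_{p\le\bar p}2^p\le64T(G_d+G_r)4^{\bar p}\epsilon\le43N\epsilon .$$
So the gaps after the preliminary episode sum to at most $50N\epsilon$. This also holds trivially if $\bar p=0$.

An episode that follows $\pi$ for $T$ steps has regret at most $\frac{R_{\max}}{1-\gamma}(2\Delta(\pi)+\gamma^T)$, and $\gamma^T\le1/N$. Therefore
$$R_{\gamma,N}\le\frac{R_{\max}}{1-\gamma}\,(100N\epsilon+2).$$
Maximality of $\bar p$ gives $\epsilon^2\le12T\max_\bullet G_\bullet/N_\bullet$. Substituting (5) proves the first bound.

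If $M\le N$, then $N_r=M/\kappa$ and $\Gamma^\circ_{N_r}\le\Gamma^\circ_M$. Since $\kappa=\tilde O(1)$, (4) follows. ∎

### A.5 Comparison with the Information Gain

**Proof of Proposition 5.7.** Let $\phi(x)=k(x,\cdot)$.

(a) Let $\Gamma'$ be the information gain on $\mathcal S'\times\mathcal A$ with $\sigma$ replaced by $1$. Concavity of the logarithm gives $\Gamma'\le\max\{1,\sigma^2\}\Gamma_n$.

Put $\Sigma_i=\sum_{l<i}\phi(z_l)\otimes\phi(z_l)$ and $v_i(x)=\langle\phi(x),(I+\Sigma_i)^{-1}\phi(x)\rangle$. Choose each $z_i\in\mathcal S'\times\mathcal A$ so that $v_i(z_i)$ is at least half the supremum of $v_i$ on that set. The $v_i$ decrease in $i$, so on that set
$$n\sup v_{n+1}\le2\sum_iv_i(z_i)\le4\sum_i\log(1+v_i(z_i))=4\log\det(I+\Sigma_{n+1})\le8\Gamma' .$$
Let $V$ be spanned by the eigenvectors of $\Sigma_{n+1}$ with eigenvalue above $1$. Then $\dim V\le2\Gamma'/\log2\le3\Gamma'$.

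For a unit vector $g\perp V$ and $x\in\mathcal S'\times\mathcal A$,
$$g(x)^2\le\langle g,(I+\Sigma_{n+1})g\rangle\,v_{n+1}(x)\le16\Gamma'/n .$$
Elsewhere $g^2\le1$. Hence $nw(V)^2\le16\Gamma'+1$, which proves (a).

(b) For $u\in(0,1]$, the operator $\int\sum_{a\in\mathcal A_u}\phi(s,a)\otimes\phi(s,a)\,\bar\rho(ds)$ has trace at most $K|\mathcal A_u|$. Let $V$ be spanned by its eigenvectors with eigenvalue above $u^2$. Then $\dim V\le Kc_Au^{-q-2}$ and $w(V)\le2u$. Take $u=n^{-1/(q+4)}$. ∎

### A.6 Analysis of Regular Kernels

In this section, constants may depend on the fixed parameters of Theorem 5.9. The moment condition makes the features Hölder continuous, so Assumption 5.3 holds.

On $\mathbb R^{d_x}$, a function $g(x)=\int e^{i\omega\cdot x}\tilde g(\omega)\,d\omega$ has squared RKHS norm $\int|\tilde g|^2/\Psi$. The RKHS on $\mathcal S\times\mathcal A$ consists of restrictions, and minimal-norm extension is a linear isometry. Put $e_{\mathbf j}^2=2^{|\mathbf j|_a}\Psi_{\mathbf j}$. Monotonicity gives $2^{|\mathbf j|+d_x}\Psi_{\mathbf j}\le\int\Psi\le1$, so $e_{\mathbf j}\le1$.

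**Lemma A.6.** For $n\ge3$, $\Gamma_n^\circ(k)\le C(\log n)^C\Lambda_n(k)$.

*Proof.* Let $\Omega_{\mathbf j}$ be the set where $2^{j_l-1}<|\omega_l|\le2^{j_l}$ for all $l$, dropping the lower constraint when $j_l=0$. On this set $\Psi\le\Psi_{\mathbf j}/c_\Psi$.

Choose $j_*=O(\log n)$ so that $\Psi$ has mass at most $1/n$ outside $[-2^{j_*},2^{j_*}]^{d_x}$. Split a unit-norm $g$ into its $O(\log^{d_x}n)$ Fourier pieces $g_{\mathbf j}$ with $\|\mathbf j\|_\infty\le j_*$, plus a remainder. By Cauchy–Schwarz, the remainder is uniformly at most $n^{-1/2}$.

Suppose first that $ne_{\mathbf j}^2\le2^{|\mathbf j|}$. The function $g_{\mathbf j}(s,\cdot)$ has spectrum of volume at most $C2^{|\mathbf j|_a}$, so
$$\sup_ag_{\mathbf j}(s,a)^2\le C2^{|\mathbf j|_a}\int_{\mathbb R^{d_a}}g_{\mathbf j}(s,a)^2\,da .$$
The densities in $\mathcal M$ are uniformly bounded. Plancherel's theorem then gives $\|g_{\mathbf j}\|_\circ^2\le Ce_{\mathbf j}^2\le C\Lambda_n/n$.

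Otherwise $2^{|\mathbf j|}\le\Lambda_n$. Take a cube $\mathcal S'$ of side $O(\sqrt{\log n})$ with mass at least $1-1/n$ under every $\rho\in\mathcal M$. Cover $\mathcal S'\times\mathcal A$ by boxes with sides $2^{-j_l}/d_x$. At each center, require all derivatives of $g_{\mathbf j}$ of order below $i_*=\lceil\log_2n\rceil+1$ to vanish. These are at most $C(\log n)^C\Lambda_n$ continuous linear constraints on $g$.

A displacement $z$ within a box has $|\omega\cdot z|\le1$ on $\Omega_{\mathbf j}$, and $\int|\tilde g|\le1$. Under the constraints, Taylor's theorem gives $|g_{\mathbf j}|\le1/i_*!\le1/n$ on $\mathcal S'\times\mathcal A$. Elsewhere $|g_{\mathbf j}|\le1$, so $\|g_{\mathbf j}\|_\circ^2\le2/n$.

Let $V$ be spanned by the representers of all these constraints. The triangle inequality and $\Lambda_n\ge\Psi_{\mathbf 0}>0$ complete the proof. ∎

**Proof of Theorem 5.9.** Theorem 5.6 with $\delta=1/N$ gives the upper bound. By Lemma A.6, it remains to prove the lower bound with $\Lambda$. We treat its two terms separately. Let $n=M$ in the reward case, and let $n=\lceil cN\log N\rceil$ bound the number of transitions in the dynamics case.

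*Bumps.* Choose $\mathbf j$ attaining at least half of $\Lambda_n$ for the relevant kernel. Divide $[0,1]^{d_s}$ into $n_s$ boxes with sides $2^{-j_l}$. Divide $\mathcal A$ into $n_a\ge2$ boxes with sides $2^{-j_l-1}$. Then $n_s=2^{|\mathbf j|-|\mathbf j|_a}$ and $n_sn_a=2^{|\mathbf j|+d_a}$.

Let $\psi_i(s)$ and $\chi_b(a)$ be rescaled copies of fixed smooth bumps, supported inside these boxes. They take values in $[0,1]$ and equal $1$ at the centers.

Definition 5.8 gives $\Psi_{\mathbf j+\mathbf 1}\ge c_\Psi\Psi_{\mathbf j}$. Iterating this and using monotonicity, there is a fixed integer $m_0$ such that
$$\Psi(\omega)^{-1}\le C\Psi_{\mathbf j}^{-1}\Big(1+\sum_l4^{-j_l}\omega_l^2\Big)^{m_0}.$$
The weight on the right defines a rescaled Sobolev norm of integer order, whose square is additive over disjoint supports. Hence
$$\Big\|\sum_{i,b}y_{ib}\psi_i\chi_b\Big\|_{\mathcal H_k}^2\le\frac{C\sum_{i,b}y_{ib}^2}{2^{|\mathbf j|}\Psi_{\mathbf j}}. \tag{13}$$

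Put $\chi_0=0$. For $\vartheta\in\{0,\dots,n_a\}^{n_s}$, define
$$g_\vartheta=\epsilon\sum_i\psi_i\chi_{\vartheta_i},\qquad \epsilon^2=c_1\min\{e_{\mathbf j}^2,\ 2^{|\mathbf j|}/n\}.$$
By (13), $\|g_\vartheta\|^2\le Cc_1$. Also $0\le g_\vartheta\le\epsilon\le\sqrt{c_1}$.

*Instances.* In the reward case, take $f=0$ and $r=g_\vartheta$. In the dynamics case, take $f=(g_\vartheta,0,\dots,0)$ and $r(s,a)=r_0(s)$. Here $r_0\ge0$ is a fixed small, nonzero, smooth bump supported where the first state coordinate exceeds $2$. It lies in the reward RKHS because it has a smooth compactly supported extension and $1/\Psi$ grows polynomially. For small $c_1$, these instances satisfy Assumptions 5.1 and 5.2.

*Information.* Draw the $\vartheta_i$ independently. Each is $0$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,n_a\}$. Let $\mathbb P_{ib}$ be the law of the interaction given $\vartheta_i=b$.

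Let $n_{ib}$ count occurrences of box $(i,b)$, with multiplicity, in the queried segments (reward case) or among transition inputs (dynamics case). Then $\sum n_{ib}\le2Ln$.

Shifting a Gaussian mean by $y$ costs divergence $y^2/(2\sigma^2)$. Shifting Bernoulli log-odds by $y$ costs at most $y^2/8$, and one query contains at most $2L$ occurrences. The chain rule and convexity therefore give, for $b\ge1$,
$$\mathrm{KL}(\mathbb P_{i0}\|\mathbb P_{ib})\le C\epsilon^2\,\mathbb E_{i0}n_{ib}\le2C\epsilon^2\,\mathbb En_{ib}.$$
The average over $(i,b)$ is at most $C'\epsilon^2n/(n_sn_a)\le C'c_1$. Choose $c_1$ so that this is at most $1/8$.

Fix an episode with policy $\pi$, and define
$$Z_{ib}=\frac{\int\psi_i(s)\,\pi(a_0\in\text{box }b\mid s)\,\rho_0(ds)}{\int\psi_i\,d\rho_0}.$$
Since $\sum_bZ_{ib}\le1$, the inequalities of Pinsker and Jensen show that the average of $\mathbb E_{ib}Z_{ib}$ is at most $1/n_a+1/4\le3/4$.

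Also $\int\psi_i\,d\rho_0\ge c_2/n_s$. So the first-step loss $\mathcal L=\max_ag_\vartheta(s_0,a)-g_\vartheta(x_0)$ satisfies
$$\mathbb E\mathcal L\ge\frac{c_2\epsilon}{n_s}\sum_i\frac1{2n_a}\sum_{b\ge1}\big(1-\mathbb E_{ib}Z_{ib}\big)\ge\frac{c_2\epsilon}8 .$$

*Regret.* In the reward case, actions do not affect states. The expected regret of the episode is therefore at least $\mathbb E\mathcal L$.

In the dynamics case, let $\varphi(y)=\mathbb E\,r_0\big((y,0,\dots,0)+\sigma\xi\big)$. The location of the support of $r_0$ gives $0<c_3\le\varphi'\le C$ on $[0,1]$. Moreover
$$\eta_\gamma(\pi)=\text{const}+\sum_{t\ge0}\gamma^{t+1}\,\mathbb E_\pi\big[\varphi(g_\vartheta(x_t))-\varphi(0)\big].$$
Compare $\pi$ with the policy that maximizes $g_\vartheta(s,\cdot)$. The term $t=0$ contributes at least $\gamma c_3\mathbb E\mathcal L$ in expectation.

For $t\ge1$, the laws of $s_t$ under any two policies are within $\epsilon/\sigma$ in total variation. The function $\varphi(\max_ag_\vartheta(\cdot,a))-\varphi(0)$ lies in $[0,C\epsilon]$. Hence all later terms together contribute at least $-C\epsilon^2$. For small $c_1$, the expected regret of the episode is again at least a constant multiple of $\epsilon$.

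In both cases, summing over episodes gives expected regret at least a constant times $N\sqrt{\Lambda_n/n}$. This is $\Omega\big(N\sqrt{\Lambda_M(k_r)/M}\big)$ in the reward case and $\Omega\big(\sqrt{N\Lambda_N(k_d)/\log N}\big)$ in the dynamics case. The larger of the two is at least half their sum. ∎

**Rates in Section 6.** For the anisotropic density, put $Q=\max_l2^{j_l/\alpha_l}$, so that $\Psi_{\mathbf j}\asymp1/Q$. The two terms defining $\Lambda_n$ are at most of order $Q^{\alpha_s+\alpha_a}$ and $nQ^{\alpha_a-1}$. Both orders are attained when $2^{j_l}\asymp Q^{\alpha_l}$ for all $l$. Balancing them gives $Q\asymp n^{1/(1+\alpha_s)}$ and the stated $\theta$. The Matérn density is comparable to the case $\alpha_l=1/(2\nu+d_x)$.

For the tensor product, $e_{\mathbf j}^2\asymp2^{-\sum_lj_ly_l}$, where $y_l=1/\alpha_l$ for states and $y_l=1/\alpha_l-1$ for actions. For fixed $|\mathbf j|$ it is best to use only the coordinate with the smallest $y_l$. This gives $\theta=1/(1+\min_ly_l)$.

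For the last column, suppose $n\Psi_{\mathbf j}\ge1$, which implies $n_sn_a\le n$. By (13), the kernel matrix of the bump centers is at least $C^{-1}2^{|\mathbf j|}\Psi_{\mathbf j}I$. Sampling each center $\lfloor n/(n_sn_a)\rfloor$ times shows that $\Gamma_n\gtrsim2^{|\mathbf j|}$. Maximizing over such $\mathbf j$ gives $\theta'$.
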